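\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\fr}{\nu^{\mathrm{fr}}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\begin{document}
\title{Existence and uniqueness for the Rodgers-Bray equation at every
nonzero real energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The replica and cavity methods reduce the spectrum of the sparse
Erd\H{o}s-R\'enyi graph to the Rodgers-Bray integral equation. We prove that,
for every average degree and every real energy $E\ne0$, this equation has
exactly one solution that comes from a probability distribution on the
extended real line, and that it is the boundary value of the physical
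solution. The distribution consists of an explicit atomic part and a remainder
which either vanishes or has a strictly positive density. With the atomic part
inserted exactly, damped iteration of an exponential ansatz converges to the
solution exponentially fast. Above the percolation threshold, the density of
states is bounded below near every energy that is not an eigenvalue of a
finite tree. At such energies, existence and uniqueness hold also for the
equations describing sparse covariance matrices.
\end{abstract}
\maketitle

\section{Introduction}

The density of states of a large random matrix is usually found from a
self-consistent equation. For dense Wigner matrices the equation is quadratic,
and its roots can be followed down to the real axis by inspection. For sparse
matrices the unknown is a whole function. Rodgers and Bray \cite{RB} derived
the corresponding integral equation with replicas, and supersymmetry leads to
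the same result \cite{FM}. It is the starting point of effective medium
approximations \cite{SC} and is closely related to the numerical methods of
Refs.~\cite{Kuhn,Rogers}; see \cite{PC} for a review.

Slanina \cite{Slanina} obtained the Rodgers-Bray equation from the cavity
method and wrote it as the stationarity condition of a functional. He observed
that both the delta-peaks and the continuous part of the spectrum ought to be
contained in its solution, and that a theory uniting the two was missing. He
also used a doubled system of equations, taking for granted that the two
halves of an exact solution coincide. Behind all this is the question of
whether the equation determines anything at the energies where the spectrum
lies.

Away from the real axis the answer is known. The equation, or the
distributional recursion behind it, characterizes the resolvent as an analytic
function of the energy \cite{KSV,BL}. These arguments use a nonzero imaginary
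part of the energy, and their conclusion can fail without it. On a regular
tree, for example, the cavity equation $g=1/(E-kg)$ has two real solutions
outside the band, only one of which is physical. Existence is also in doubt,
because the general theory of boundary values applies only to almost every
energy.

Much has been learned about the spectrum by other means. Every eigenvalue of a
finite tree carries a delta-peak \cite{KE,BG}. The weight of the peak at zero
was computed in \cite{BLS}, and the geometry behind general peaks was
described in \cite{Salez}. A continuous part exists above the percolation
threshold \cite{BSV}, and the behavior at zero changes at average degree $e$
\cite{CS}. Absolutely continuous spectrum on Galton-Watson trees is studied in
\cite{AB} and in the recent preprint \cite{threshold}. For the Anderson model
on a regular tree \cite{AAT}, the equations at real energy have been analyzed
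in perturbative regimes, with a potential that has a density \cite{AK,AL}. No
such smoothing is present in the Erd\H{o}s-R\'enyi graph, where the unknown
function does not even decay at infinity \cite{susy}. To our knowledge,
uniqueness on the real axis has remained open for this model.

In this paper we prove existence and uniqueness for every average degree and
every real energy except zero. The main tool is a complex structure on the set
of real probability distributions, for which the cavity map is holomorphic.
Arguments based on the Schwarz lemma are familiar for matrix Dyson equations
\cite{HRS} and for individual cavity fields \cite{FHS}. Here we apply one to
the distribution of the field, following the idea of Vigu\'e \cite{Vigue} that
fixed points in a convex domain lie on extremal analytic discs. The smoothing
that this requires is produced by the branching of the tree, together with a
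theorem of Li \cite{Li} on products of random matrices.

\section{Cavity equation on the real axis}

Let $L$ be the adjacency matrix of the graph on $N$ vertices in which each
edge is present independently with probability $\mu/N$. As $N\to\infty$, its
eigenvalue distribution tends to a measure $\mathcal{D}$, the average of the
spectral measure at the root of the Galton-Watson tree with Poisson offspring
of mean $\mu$ \cite{BL,BLS}. The adjacency operator of this tree is almost
surely essentially self-adjoint on finitely supported vectors
\cite[Prop.~2.2]{Bordenave}. For $\im z<0$, the diagonal element $g$ of its
resolvent at the root has positive imaginary part and satisfies
\begin{equation}
g=\frac{1}{z-\sum_i g_i}\;,
\label{eq:cavity}
\end{equation}
where the $g_i$ belong to the subtrees of the children. Denote averages by
$\langle\cdot\rangle$. The function
$\gamma_z(\omega)=\langle e^{i\omega g}\rangle-1$, $\omega>0$, solves the
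Rodgers-Bray equation
\begin{equation}
\gamma(\omega)=-\sqrt{\omega}\int_0^\infty\frac{d\lambda}{\sqrt{\lambda}}\,
J_1(2\sqrt{\omega\lambda})\,e^{-i\lambda z+\mu\gamma(\lambda)}\;.
\label{eq:RB}
\end{equation}
This is the equation of \cite{Slanina} with $\omega$ and $\lambda$ rotated to
the imaginary axis. For real $z=E$ we define the integral by inserting a
factor $e^{-\epsilon\lambda}$ and letting $\epsilon\to0^+$.

Let $\T=\R\cup\{\infty\}$, regarded as a circle. We call $\gamma$
\emph{admissible} if
\begin{equation}
\gamma(\omega)=\int_\R e^{i\omega x}\,\nu(dx)-1
\end{equation}
for a probability measure $\nu$ on $\T$, which is then determined by $\gamma$.
No moment or regularity condition is imposed. We agree that $1/0=\infty$,
$1/\infty=0$, and that any sum containing $\infty$ equals $\infty$. Let
$\Phi\nu$ be the law of $1/(E-\sum_iX_i)$, where the $X_i$ are independent
with law $\nu$ and their number is Poisson with mean $\mu$. Then
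\eqref{eq:RB} at $z=E$ is equivalent to
\begin{equation}
\nu=\Phi\nu\;.
\label{eq:fixed}
\end{equation}
To see this, average the identity
\[
e^{-i\omega/w}=1-\sqrt{\omega}\int_0^\infty\frac{d\lambda}{\sqrt{\lambda}}\,
J_1(2\sqrt{\omega\lambda})\,e^{i\lambda w}\;,\qquad \im w>0\;,
\]
with $w=\sum_iX_i-E+i\epsilon$, on the event that the sum is finite. An
infinite sum gives the value $0$ and contributes nothing to $\gamma$. A sum
equal to $E$ gives the value $\infty$, and then $e^{-i\omega/w}\to0$.

Admissible functions include those generated by complex cavity fields. For
$\im w>0$, let $C_w$ be the Cauchy law with center $\re w$ and width $\im w$,
and put $C_w=\delta_w$ for $w\in\T$. The \emph{sweep} of a measure $\beta$ on
the closed upper half-plane, with $\infty$ included, is
$\int C_w\,\beta(dw)$. Sweeping is weakly continuous and preserves the mass at
$\infty$ and the Fourier transform at $\omega>0$. It commutes with convolution
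and with the map
\begin{equation}
J(x)=\frac{1}{E-x}\;.
\end{equation}
We also use $J$ for the induced map on measures. We write $m=C_i$ for the
standard Cauchy law.

Some vertices of the tree have a cavity field that does not depend on distant
boundary conditions. We find them by applying two rules repeatedly.
\begin{itemize}
\item If all children of a vertex are \emph{frozen}, with values $x_i$, the
vertex is frozen with value $J(\sum_ix_i)$. This includes vertices without
children.
\item If one child is frozen with value $\infty$, the vertex is frozen with
value $0$.
\end{itemize}
Vertices that are never frozen are \emph{open}. Let $s$ be the probability
that the root is open. Let $\fr$ be the law of its value on the event that it
is frozen. This is a purely atomic measure of mass $1-s$. The rules extend the
leaf removal of Karp and Sipser \cite{KS} to nonzero energy and are related to
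the local relations in \cite{Salez}.

Let $\A$ be the countable set of eigenvalues of finite trees. It contains $0$.
If $E\notin\A$, the value $\infty$ never occurs, so a vertex is frozen exactly
when its subtree is finite. In that case $s>0$ if and only if $\mu>1$.
Throughout, $z\to E$ means that $z=E-i\eta$ with $\eta\to0^+$ if $E\in\A$, and
it means arbitrary approach from the lower half-plane if $E\notin\A$.

\begin{theorem}
\label{th:main}
Let $\mu>0$ and let $E\ne0$ be real.

(a) Equation \eqref{eq:RB} at $z=E$ has exactly one admissible solution
$\gamma_E$. For every $\omega>0$ we have
$\gamma_z(\omega)\to\gamma_E(\omega)$ as $z\to E$.

(b) The corresponding law is $\nu_E=\fr+s\,\xi$. If $s>0$, the probability
measure $\xi$ is absolutely continuous and $\xi\ge c\,m$ for some $c>0$.

(c) Let $0<t<1$ and $\im w>0$. The iteration
$\nu_{n+1}=(1-t)\nu_n+t\,\Phi\nu_n$, started from $\nu_0=\fr+s\,C_w$,
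converges to $\nu_E$ exponentially fast in total variation.
\end{theorem}

The two parts of the solution are reflected in the density of states as
follows.

\begin{theorem}
\label{th:dos}
Let $\mu>0$ and let $E\ne0$ be real. The probability that the spectral measure
at the root has an atom at $E$ equals $\nu_E\{\infty\}=-\gamma_E(0^+)$. If
$s>0$, then
\begin{equation}
\liminf_{\eta\to0^+}\int_{x\ne E}
\frac{\eta\,\mathcal{D}(dx)}{(x-E)^2+\eta^2}>0\;.
\label{eq:lower}
\end{equation}
If $\mu>1$ and $E\notin\A$, then $\mathcal{D}(dx)\ge c\,dx$ on a neighborhood
of $E$, for some $c>0$.
\end{theorem}

\section{Delta-peaks}
\label{sec:peaks}

We first separate the frozen part. A solution $\nu$ of \eqref{eq:fixed} is the
law of the value at the root when independent values of law $\nu$ are placed
at depth $n$. If the root is frozen, this is its frozen value for all large
$n$. Hence $\nu\ge\fr$.

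The physical fields of frozen vertices converge to their frozen values as
$z\to E$. This is clear for $E\notin\A$. For $z=E-i\eta$ we have, by induction
on the number of applications of the rules,
\begin{equation}
g=x+O(\eta)\ \text{ if the frozen value $x$ is finite,}\qquad
\im g\ge c/\eta\ \text{ if it is infinite,}
\label{eq:frozen}
\end{equation}
with constants depending on the tree. Indeed, a child $i$ with infinite value
gives $|g|\le1/\im g_i=O(\eta)$. If all children have finite values with sum
$E$, then $\im g\ge\eta/|z-\sum_ig_i|^2\ge c/\eta$. The remaining case follows
directly from \eqref{eq:cavity}.

The rules also give $\Phi\fr=\fr$ when $s=0$. So both theorems hold in that
case, and from now on we assume $s>0$.

A vertex is open if and only if it has at least one open child and no child
frozen at $\infty$. Children of different kinds form independent Poisson
processes. Given that the root is open, the number $K$ of its open children
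therefore has the generating function
\begin{equation}
F(x)=\sum_{k\ge1}p_kx^k=\frac{e^{\mu sx}-1}{e^{\mu s}-1}\;.
\end{equation}
It is independent of the sum $V$ of the values of the frozen children. The law
$\rho$ of $V$ is an atomic compound Poisson law on $\R$. Since $E\ne0$, one of
its jumps is $1/E$, the value of a vertex without children.

Put $p=F'(0)$ and $b=F'(1)$. Then $p<1<b$, and $F(x)<x$ for $0<x<1$. Because
$F'$ is an exponential,
\begin{equation}
F'(x)F'(y)=F'\Big(\frac{x+y}{2}\Big)^2
<\Big(\frac{F(y)-F(x)}{y-x}\Big)^2\quad(x<y)\;,
\qquad\text{and in particular}\quad pb<1\;.
\label{eq:poisson}
\end{equation}

For a measure $\beta$ on $\T$ of mass at most one, let $\beta^\circ$ be its
restriction to $\R$. Define
\begin{equation}
\Psi\beta=J\big(\rho*F(\beta^\circ)\big)
+\big[1-F(1-\beta\{\infty\})\big]\,\delta_0\;,
\label{eq:Psi}
\end{equation}
where powers of measures are convolution powers. The map $\Psi$ is monotone,
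and $\Psi\beta$ again has mass at most one. For a probability measure $\xi$,
the same Poisson splitting gives
\begin{equation}
\Phi(\fr+s\,\xi)=\fr+s\,\Psi\xi\;.
\label{eq:reduction}
\end{equation}
It remains to study the probability measures fixed by $\Psi$. We first show
that all atoms have already been removed.

\begin{lemma}
\label{lem:atoms}
If $\beta$ has mass at most one and $\beta\le\Psi\beta$, then $\beta$ has no
atoms in $\T$.
\end{lemma}

\emph{Proof.} We begin with an estimate for a Markov chain. Let $\tau$ be an
atomic probability measure on $\R$ and let $Pu=J(\rho*\tau*u)$, where
translations fix $\infty$. This is the transition operator of a chain on $\T$.
It acts on $\ell^2(\T)$ as an average of permutations. We claim that
$\|P^2\|<1$.

The interval $I_0=[-|E|-1,|E|+1]$ satisfies $J(I_0^c)\subset I_0$. The measure
$\rho$ has as a convolution factor the law of $n/E$, with $n$ Poisson. Let $U$
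be convolution with that law. It is a convex combination of contractions, which
gives positive weight to an average $U_0$ of nine translations taking $I_0$ to
disjoint intervals. We have $\|U_01_{I_0}\|=\|1_{I_0}U_0\|=1/3$, so
\[
U_0JU_0=U_0J\,(1_{I_0}U_0)+(U_01_{I_0})\,J\,1_{I_0^c}U_0
\]
has norm at most $2/3$. Thus $\|UJU\|<1$, and the claim follows because
convolutions commute.

We draw two consequences. First, the chain has no nonzero finite atomic
stationary measure. Second, the function
$x\mapsto\sum_n(P^n\delta_x)\{\infty\}$ belongs to $\ell^2(\T)$, so there are
only finitely many starting points from which the chain reaches $\infty$ with
probability one.

Now let $\beta\le\Psi\beta$. The measures $\Psi^n\beta$ increase to a fixed
point of $\Psi$, whose atomic part is again a fixed point. So it suffices to
show that an atomic fixed point $\beta$ vanishes. Put
$y_0=1-F(1-\beta\{\infty\})$. For $0\le y\le y_0$, let $\kappa_y\le\beta$ be
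the smallest solution of
\begin{equation}
\kappa=y\,\delta_0+J\big(\rho*F(\kappa^\circ)\big)\;.
\label{eq:kappa}
\end{equation}
It is obtained by iteration from zero, so it is a power series in $y$ whose
coefficients are nonnegative measures.

Suppose that $u=\beta-\kappa_{y_0}$ is nonzero. Factoring the differences of
convolution powers gives $u=c\,Pu^\circ$ for some $\tau$ and some $c>0$.
Comparison of masses gives $c\ge1$. If $c=1$, then $u=u^\circ$ is stationary,
which is impossible. If $c>1$, the chain started from the normalized $u^\circ$
avoids $\infty$ for $n$ steps with probability $c^{-n}$. It then reaches
$\infty$ almost surely from every atom of $u^\circ$. But there are infinitely
many such atoms, because $\rho$ has infinitely many. Hence
$\beta=\kappa_{y_0}$, and we only need to show that $y_0=0$.

Suppose $y_0>0$. Put $a(y)=\kappa_y\{\infty\}$ and $v(y)=\kappa_y(\R)$, and
denote derivatives in $y$ by dots. For $y<y_0$, Eq.~\eqref{eq:kappa} gives
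\begin{equation}
\dot\kappa=\delta_0+F'(v)\,P\dot\kappa^\circ\;,\qquad
\dot a=1-\big(1-F'(v)\big)\dot v\;,
\end{equation}
with a measure $\tau$ that depends on $y$. If $F'(v)=1$ at some $y<y_0$, then
$\dot a=1$. Since $P\delta_\infty=\delta_0$, the finite measure $\dot\kappa$
would be stationary. As $F'(0)<1$, we conclude that $F'(v)<1$ for all $y<y_0$.
Together with $\dot v\ge1$ this gives
\[
\dot a\le F'(v)<1\le\dot v\;.
\]
By the identity in \eqref{eq:poisson}, the product $F'(v)F'(1-a)$ is therefore
strictly increasing in $y$.

At $y=y_0$, the total masses in \eqref{eq:kappa} satisfy
$F(1-a)-F(v)=1-a-v$. If $v<1-a$, the product is less than one by
\eqref{eq:poisson}. If $v=1-a$, it equals $F'(v)^2\le1$. So it is less than
one for all $y<y_0$, and
\[
y_0=1-F\big(1-a(y_0)\big)=\int_0^{y_0}F'(1-a)\,\dot a\,dy<y_0\;.
\]
This contradiction completes the proof. $\square$

\section{Continuous component}
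\label{sec:continuous}

All the randomness in the tree is discrete, so a solution without atoms could
still be singular. To exclude this we use the following theorem of Li
\cite{Li}, which builds on the work of Bourgain and Dyatlov \cite{BD}.

Take a compactly supported probability measure on $SL_2(\R)$ whose support
generates a Zariski dense subgroup, and let $\sigma$ be its stationary measure
on the projective line $\T$. There is $\epsilon>0$ such that
$\int e^{i\omega\varphi}\,r\,d\sigma=O(|\omega|^{-\epsilon})$ for all smooth
real functions $r$ and $\varphi$ on $\T$ with $\varphi'\ne0$ on the support
of $r$.

We know nothing about the tails of a solution, so we cannot apply this theorem
to it directly. We instead weight the tree by the number of paths along which
all potentials are bounded. This is a form of the size-biasing method of
\cite{LPP}.

\begin{lemma}
\label{lem:density}
Every probability measure $\xi$ with $\Psi\xi=\xi$ is absolutely continuous
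and satisfies $\xi\ge c\,m$ for some $c>0$.
\end{lemma}

\emph{Proof.} By Lemma~\ref{lem:atoms}, $\xi=J(\rho*F(\xi))$. Consider the
tree with offspring distribution $(p_k)$, with independent copies of $V$ at
the vertices and independent values of law $\xi$ at depth $n$. The value $X$
at the root has law $\xi$. To a step from a vertex to one of its children we
assign the side potential $w$, equal to $V$ plus the values of the other
children. The expected counting measure of the side potentials at a vertex is
\begin{equation}
\Lambda=\rho*F'(\xi)\;,
\label{eq:Lambda}
\end{equation}
which has mass $b>1$. Choose $R$ so that $b_R=\Lambda([-R,R])>1$.

Let $Z_n$ be the number of paths from the root to depth $n$ whose side
potentials all lie in $[-R,R]$. The side potentials along a path are
independent of each other and of the value at its end. Hence, for bounded $f$,
\begin{equation}
\langle Z_nf(X)\rangle=b_R^n\int f\,d(P_R^n\xi)\;.
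\end{equation}
Here $P_R$ applies the random map $M_w(x)=J(x+w)$, with $w$ drawn from the
normalized restriction of $\Lambda$ to $[-R,R]$. To bound the second moment,
classify pairs of paths by the depth $j$ of their last common vertex and drop
the restrictions at that vertex. This gives
\begin{equation}
\langle Z_n^2\rangle\le b_R^n+F''(1)\sum_{j=0}^{n-1}b_R^{\,j}\,b_R^{2(n-j-1)}
\le C\,b_R^{2n}\;.
\end{equation}
By the Cauchy-Schwarz inequality, the measures $P_R^n\xi$ have densities with
respect to $\xi$ that are bounded in $L^2(\xi)$. A weak limit $\sigma$ of
their Ces\`aro averages is a stationary probability measure for $P_R$, and
$\sigma\ll\xi$.

The maps $M_w$ with $|w|\le R$ come from a compact set of matrices in
$SL_2(\R)$. The law of $w$ is not a point mass, because the atomic part of
$\Lambda$ has mass $p<1$. For $w\ne w'$, the maps $M_w^{-1}M_{w'}$ and
$M_{w'}M_w^{-1}$ are parabolic with fixed points $\infty$ and $0$, so they
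generate a Zariski dense subgroup. Thus Li's theorem applies.

Take a smooth $r\ge0$ with compact support in $\R$ and $r\sigma\ne0$, and take
$\varphi(x)=x$ on that support. The Fourier transform of $r\sigma$ decays as a
power, so $(r\sigma)^{*k}$ has a density for large $k$. Since
$(r\sigma)^{*k}\ll\xi^{*k}$ and $p_k>0$, the measure $\xi$ has a nonzero
absolutely continuous part. A convolution is absolutely continuous as soon as
one factor is. The mass $q<1$ of the singular part of $\xi$ therefore
satisfies $q\le F(q)$, and so $q=0$.

For the lower bound, let $O$ be the open set of points of $\T$ that have a
neighborhood on which $\xi$ dominates a positive multiple of $m$. It is not
empty, because the density of $\xi*\xi$ dominates a nonzero continuous
function. The support $\Sigma$ of $\Lambda$ is closed under addition, since
$\Lambda/b$ is a compound Poisson law. It contains $1/E$ and $O\cap\R$.

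The fixed point equation expresses $\xi$ as an average of its images under the
maps $M_w$, where $w$ has the law $\rho*\sum_kp_k\xi^{*(k-1)}$. This law has
support $\Sigma$, so $M_wO\subset O$ for every $w\in\Sigma$. For real $x$ and
large $n$, the number $M_{n/E}(x)$ has sign opposite to that of $E$. Hence
$\Sigma$ contains an interval of that sign, and therefore a half-line. It also
contains $1/E$, so $\Sigma=\R$. It follows that $O$ contains
$\T\setminus\{0\}$, and then also $0=M_w(\infty)$. The bound follows by
compactness of $\T$. $\square$

\section{Limit of real energy}
\label{sec:limit}

We now construct a solution. Condition on the root being open and write
\eqref{eq:cavity} as
\begin{equation}
g=J(S)\;,\qquad S=V_z+\sum_{i=1}^Kg_i\;.
\label{eq:open}
\end{equation}
The $g_i$ belong to the open children and are independent copies of $g$. The
variable $V_z$ is $E-z$ plus the fields of the frozen children. It is
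independent of $K$ and the $g_i$, it has positive imaginary part, and
$V_z\to V$ as $z\to E$. Let $\xi_z$ be the sweep of the law of $g$.

\begin{lemma}
\label{lem:existence}
As $z\to E$, the laws of $g$ in \eqref{eq:open} are tight in $\mathbb{C}$, and
every weak limit of $\xi_z$ is a fixed point of $\Psi$.
\end{lemma}

\emph{Proof.} The difficulty is that two diverging fields might cancel in $S$.
We control such cancellations by the positive quantity $H(g)=\im g/(1+|g|^2)$.
For every $i$,
\begin{equation}
H(g)=\frac{\im S}{1+|E-S|^2}\ge H(g_i)\,\frac{1+|g_i|^2}{1+|E-S|^2}\;.
\label{eq:H}
\end{equation}
Fix a small $q_0>0$, to be chosen below in terms of $F$ only. Divide $H(g)$
and the $H(g_i)$ by a $q_0$-quantile of their common law, and call the results
$Y$ and $Y_i$. Thus
\begin{equation}
\Prob(Y<1)\le q_0\le\Prob(Y\le1)\;.
\label{eq:quantile}
\end{equation}
Allow all the variables to take the value $\infty$. From any sequence $z\to E$
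we extract a subsequence along which they converge jointly in law, and by
Skorokhod's representation we may assume almost sure convergence. We keep the
same letters for the limits. The pairs $(g_i,Y_i)$ are independent copies of
$(g,Y)$, independent of $(K,V)$, and \eqref{eq:quantile} still holds.
Inequality \eqref{eq:H} gives the following rules, with a random $c>0$.
\begin{enumerate}
\item[(i)] If all $g_i$ are finite, then $g=J(V+\sum_ig_i)\ne0$, and
$Y\ge cY_i$ for every $i$.
\item[(ii)] If some $g_i$ is infinite, then $Y\ge cY_i$ for at least one such
$i$. To see this, apply \eqref{eq:H} to the child with the largest $|g_i|$.
\item[(iii)] If some $g_i$ is infinite and $g\ne0$, then $S$ has stayed
bounded, so at least two of the $g_i$ are infinite. If also $Y<\infty$, then
$Y_i=0$ for each of them.
\end{enumerate}

We claim that $q=\Prob(Y=0)$ vanishes. Write $q=a_\infty+a_0+a_1$, according
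to whether $g$ is infinite, zero, or neither. Rules (i) and (ii) give
$a_0\le b\,a_\infty$. Rules (i) and (iii) give
\[
a_\infty+a_1\le F(a_0+a_1)+F''(1)\,a_\infty^2\le p\,(a_0+a_1)+Cq^2\;.
\]
Hence $(1-pb)\,a_\infty+(1-p)\,a_1\le Cq^2$. Since $pb<1$, we obtain
$q\le C'q^2$, with $C'$ depending only on $F$. We also know that $q\le q_0$.
Choosing $q_0<1/C'$ forces $q=0$.

Let $\beta$ be the sweep of the law of $g$ on the event $Y<\infty$. Its mass
$v$ is at least $q_0$. On this event the cancellation described in (iii) has
probability zero, so rules (i) and (ii) give $\beta\le\Psi\beta$.
Lemma~\ref{lem:atoms} shows that $\beta\{\infty\}=0$. Then $v\le F(v)$, and so
$v=1$. Thus $g$ is almost surely finite, $\beta$ is the limit of $\xi_z$, and
$\beta=\Psi\beta$. $\square$

\section{Variational problem}
\label{sec:variational}

We shall show that every fixed point attracts its neighborhood under the
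damped iteration, and deduce that there is only one. Fix a probability measure
$\xi=\Psi\xi$. We identify absolutely continuous measures with elements of
$L^1$ and write $\|\cdot\|$ for the norm of this space. The derivative of
$\Psi$ at $\xi$ is
\begin{equation}
\LL u=J(\Lambda*u)\;,
\end{equation}
with $\Lambda$ given by \eqref{eq:Lambda}. More precisely, for probability
densities $\xi_1,\xi_2$ within distance $\delta$ of $\xi$,
\begin{equation}
\|\Psi\xi_1-\Psi\xi_2-\LL(\xi_1-\xi_2)\|\le F''(1)\,\delta\,\|\xi_1-\xi_2\|\;.
\label{eq:remainder}
\end{equation}
The complex space $L^1_0$ of functions with zero integral is invariant under
$\LL$.

\begin{lemma}
\label{lem:spectrum}
The spectrum of $\LL$ on $L^1_0$ lies in the closed unit disc and does not
contain $1$.
\end{lemma}

\emph{Proof.} We first reduce the claim to a statement about eigenvalues.
Write $\LL=\mathcal{A}+\mathcal{Q}$, where $\mathcal{A}u=p\,J(\rho*u)$ has
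norm $p$. By Lemma~\ref{lem:density}, $\mathcal{Q}$ is convolution with an
integrable function, followed by $J$. So $\mathcal{Q}1_I$ is compact for every
bounded interval $I$. Take $I=[-R,R]$ and write
$\LL^2=\mathcal{N}+\mathcal{C}$, where
\begin{equation}
\begin{split}
\mathcal{N}&=\LL\mathcal{A}1_I
+\big(\mathcal{A}1_{I_0}+\LL1_{I_0^c}\big)\LL1_{I^c}\;,\\
\mathcal{C}&=\LL\mathcal{Q}1_I+\mathcal{Q}1_{I_0}\LL1_{I^c}\;.
\end{split}
\label{eq:split}
\end{equation}
The operator $\mathcal{C}$ is compact. Since $J(I_0^c)\subset I_0$, and since
$\|u\|=\|1_Iu\|+\|1_{I^c}u\|$,
\begin{equation}
\|\mathcal{N}\|\le pb+b\,\Lambda\{|w|\ge R-|E|-1\}\;.
\label{eq:normN}
\end{equation}
This is less than one for large $R$. Thus the essential spectral radius of
$\LL$ is less than one. Any spectral value $\vartheta$ on $L^1_0$ with
$|\vartheta|\ge1$ is then an isolated eigenvalue of finite multiplicity. In
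particular, there is a nonzero functional $\ell$ on $L^1_0$, given by a
bounded function, such that $\ell\LL=\vartheta\ell$.

Next we introduce the complex structure. The map $\chi(x)=(x-i)/(x+i)$ takes
$\T$ to the unit circle and $m$ to the uniform measure. Call a family
$(\xi_\zeta)$ of probability measures on $\T$, indexed by a plane domain,
\emph{holomorphic} if the moments $\int\chi^j\,d\xi_\zeta$ are holomorphic in
$\zeta$ for all $j\ge1$. Then $\int f\,d\xi_\zeta$ is holomorphic for every
$f$ that is holomorphic in the upper half-plane and continuous up to $\T$. It
is harmonic for every trigonometric polynomial $f$, and hence for every
bounded Borel function $f$. By Harnack's inequality, all members of the family
are absolutely continuous if one of them is.

The map $\Psi$ preserves holomorphic families of absolutely continuous
measures. Indeed, for real $V$ the expression
\[
\int\chi\big(J(V+x_1+\dots+x_k)\big)^j\,
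\xi_{\zeta_1}(dx_1)\cdots\xi_{\zeta_k}(dx_k)
\]
is bounded and holomorphic in each $\zeta_i$ separately. It is therefore
jointly holomorphic. Now put all $\zeta_i=\zeta$ and average over $k$ and $V$.

Let $\mathcal{Y}$ be the set of holomorphic families on the unit disc with
$\xi_0=\xi$. Each of them has an expansion
\begin{equation}
\xi_\zeta=\xi+2\,\re\sum_{n\ge1}\zeta^nu_n\;,\qquad
u_n=r^{-n}\int_0^{2\pi}e^{-in\alpha}\,\xi_{re^{i\alpha}}\,
\frac{d\alpha}{2\pi}\quad(0<r<1)\;.
\end{equation}
Letting $r\to1$ gives $|u_n|\le\xi$. We call $u_1$ the \emph{velocity} of the
family. The map $\Psi$ acts on $\mathcal{Y}$, and by \eqref{eq:remainder} it
replaces $u_1$ by $\LL u_1$.

Since $\xi\ge cm$, the family $\xi+c\,\re(\zeta\bar\chi^j)\,m$ belongs to
$\mathcal{Y}$ for every $j\ge1$. Its velocity is $c\,\bar\chi^jm/2$. Hence
\begin{equation}
\|\LL^n(\bar\chi^jm)\|\le2/c\qquad\text{for all }n\;.
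\end{equation}
The same bound holds for $\chi^jm$, because $\LL$ is real. These measures span
a dense subspace of $L^1_0$, so $\ell$ is nonzero on one of them. This
excludes $|\vartheta|>1$.

It remains to exclude $\vartheta=1$. In that case we may take $\ell$ real, so
that $\ell(\bar\chi^jm)\ne0$ for some $j\ge1$. Consider the variational
problem
\begin{equation}
\mathcal{M}=\max_{\mathcal{Y}}\;\re\ell(u_1)\;.
\label{eq:extremal}
\end{equation}
Give $\mathcal{Y}$ the topology of locally uniform convergence of every
moment. It is convex, and it is compact by Montel's theorem. The functional in
\eqref{eq:extremal} is affine, and it is continuous because $|u_1|\le\xi$. The
map $\Psi$ is weakly continuous at every probability measure without an atom
at $\infty$, so it is continuous on $\mathcal{Y}$. Since $\ell\LL=\ell$, it
preserves the compact convex set of maximizers. By the Schauder-Tychonoff
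theorem, there is a maximizer with $\Psi\xi_\zeta=\xi_\zeta$ for all $\zeta$.

By Fatou's theorem applied to the moments, $\xi_{re^{i\alpha}}$ has a weak
limit $\xi^\alpha$ as $r\to1$, for almost every $\alpha$. The family
$\xi_\zeta$ is the Poisson integral of these limits. Their average is $\xi$,
so almost none of them has an atom at $\infty$. They are therefore fixed
points of $\Psi$, and Lemma~\ref{lem:density} applies to them. We can thus
choose $c_0>0$ such that $\xi\ge c_0m$ and such that the set
$W=\{\alpha:\xi^\alpha\ge2c_0m\}$ covers at least half of the circle.

This slack allows us to improve the maximizer. For $0<\epsilon<1/2$, let $h$
be an outer function on the unit disc whose boundary modulus is $1$ on $W$ and
$\epsilon$ elsewhere. Then $|h(0)|\ge\sqrt\epsilon$. On the boundary,
\[
(1-\epsilon)\,\xi^\alpha+\epsilon\,\xi\ge c_0\,|h(e^{i\alpha})|\,m\;,
\]
and $|h(\zeta)|$ is at most the Poisson integral of its boundary values. So
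the measures
\begin{equation}
(1-\epsilon)\,\xi_\zeta+\epsilon\,\xi
+c_0\,\re\big(\zeta h(\zeta)\,\bar\chi^j\big)\,m
\end{equation}
are nonnegative, and they form a family in $\mathcal{Y}$. After multiplying
$h$ by a suitable phase, its value in \eqref{eq:extremal} is at least
\[
(1-\epsilon)\,\mathcal{M}
+\tfrac12\,c_0\sqrt\epsilon\;|\ell(\bar\chi^jm)|\;.
\]
This exceeds $\mathcal{M}$ for small $\epsilon$, which is a contradiction.
$\square$

\medskip
\emph{Proof of Theorem~\ref{th:main}.} Lemma~\ref{lem:existence} provides a
fixed point of $\Psi$. Let $\xi$ be any probability measure fixed by $\Psi$,
and put $T=(1-t)\,\mathrm{id}+t\,\Psi$. By Lemma~\ref{lem:spectrum}, the
derivative $1-t+t\LL$ has spectral radius less than one on $L^1_0$. So there
are $C$ and $\theta<1$ such that $\|T^nf-\xi\|\le C\theta^n$ for all
probability densities $f$ in a neighborhood of $\xi$.

Choose $f_0$ inside this neighborhood whose density with respect to $m$ is a
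strictly positive trigonometric polynomial. The density of $C_w$ with respect
to $m$ is smooth and strictly positive on $\T$. Hence
$C_w-f_0=2\,\re(u)\,m$, with a continuous function
$u=\sum_{j\ge1}c_j\bar\chi^j$. The measures
\[
f_\zeta=f_0+2\,\re(\zeta u)\,m
\]
form a holomorphic family of probability measures on a complex neighborhood of
the segment $[0,1]$, and $f_1=C_w$.

For a Borel function $\phi$ with $|\phi|\le1$, the function
$\zeta\mapsto\int\phi\,d(T^nf_\zeta-\xi)$ is harmonic and bounded by $2$. On a
small disc around $0$ it is at most $C\theta^n$ in absolute value. The
two-constants theorem, applied to its complex derivatives, shows that its
value at $\zeta=1$ is $O(\theta^{\delta n})$, with $\delta>0$ and uniformly in
$\phi$. Thus $T^nC_w\to\xi$ exponentially fast in total variation.

The sequence $T^nC_w$ does not depend on $\xi$, so the fixed point is unique.
The theorem now follows from $\nu\ge\fr$, Eqs.~\eqref{eq:frozen} and
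\eqref{eq:reduction}, and Lemmas~\ref{lem:density} and \ref{lem:existence}.
$\square$

\section{Density of states}

We now prove Theorem~\ref{th:dos}. The atom at $E$ of the spectral measure at
the root is $\lim_{\eta\to0}\eta\,\im g(E-i\eta)$. By \eqref{eq:frozen} it is
positive if the root is frozen at $\infty$, and zero if the root is frozen at
a finite value. By the tightness in Lemma~\ref{lem:existence}, it is almost
surely zero if the root is open. This proves the first statement.

For the lower bounds we need to know that
\begin{equation}
\|\xi_z-\xi\|\to0\qquad\text{as }z\to E\;.
\label{eq:strong}
\end{equation}
Let $\rho_z$ be the sweep of the law of $V_z$, so that $\rho_z\to\rho$ weakly.
Define $\Psi_z$, $\LL_z$, $\mathcal{Q}_z$, $\mathcal{N}_z$ and $\mathcal{C}_z$
by putting $\rho_z$ in place of $\rho$, while keeping $\xi$ fixed. Then
$\|\Psi_z\xi-\xi\|\to0$, the operators $\LL_z$ and $\mathcal{N}_z$ converge
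strongly, and $\mathcal{Q}_z\to\mathcal{Q}$ in norm. By \eqref{eq:normN} we
can fix $R$ so that $\|\mathcal{N}_z\|$ stays below a constant less than one.
By \eqref{eq:split}, the sequence $\mathcal{C}_{z_k}u_k$ is precompact
whenever $z_k\to E$ and $u_k$ is bounded.

Put $D_z=(1+\LL_z)/2$. We claim that there is $\delta>0$ such that
\begin{equation}
\|(D_z-\vartheta)u\|\ge\delta\,\|u\|\qquad
(u\in L^1_0,\ |\vartheta|\ge1-\delta,\ |z-E|\le\delta)\;.
\label{eq:resolvent}
\end{equation}
Otherwise we find $z_k\to E$, unit vectors $u_k$ and a number $\vartheta$ with
$|\vartheta|\ge1$ such that $(\LL_{z_k}-\vartheta')u_k\to0$, where
$\vartheta'=2\vartheta-1$. Since $|\vartheta'|\ge1$, we can write
\[
u_k=(\vartheta'^2-\mathcal{N}_{z_k})^{-1}
\big(\mathcal{C}_{z_k}u_k+o(1)\big)\;.
\]
So a subsequence of $u_k$ converges. The limit is an eigenvector of
$(1+\LL)/2$ with eigenvalue $\vartheta$, contrary to
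Lemma~\ref{lem:spectrum}.

The boundary of the spectrum of an operator consists of approximate
eigenvalues. Hence \eqref{eq:resolvent} shows that the resolvent of $D_z$
exists and is bounded by $1/\delta$ for $|\vartheta|\ge1-\delta$. It follows
that $\|D_z^n\|\le C(1-\delta)^n$ on $L^1_0$, uniformly in $z$. The norms
$\sum_{n\ge0}\|D_z^nu\|$ are therefore uniformly equivalent to $\|u\|$. By
\eqref{eq:remainder}, which holds also for $\Psi_z$, the map
$(\mathrm{id}+\Psi_z)/2$ is a uniform contraction in these norms on a fixed
small ball of probability densities around $\xi$. It moves the center by
$o(1)$, so $\Psi_z$ has a fixed point $\xi'$ with $\|\xi'-\xi\|=o(1)$.

This fixed point is $\xi_z$. Indeed, $\Psi_z^n\xi'$ is the sweep of the law of
the resolvent at an open root, after the open paths are cut at depth $n$ and
the removed fields are replaced by real potentials of law $\xi'$. On any
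finitely supported vector, the modified self-adjoint operators agree with the
original one for large $n$. By essential self-adjointness they converge to it
in the strong resolvent sense. So $\xi'=\Psi_z^n\xi'\to\xi_z$ weakly, which
proves \eqref{eq:strong}.

The sweep of the law of $S$ in \eqref{eq:open} has the continuous density
$x\mapsto\pi^{-1}\langle\im(x-S)^{-1}\rangle$. Its value at $x=E$ is
$\pi^{-1}\langle\im g\mid\text{open}\rangle$. This sweep dominates
$p_2\,\rho_z*\xi_z*\xi_z$. By \eqref{eq:strong} and $\xi\ge cm$, the density
of $\min(\xi_z,cm)$ converges to that of $cm$ in $L^2(\R)$. So the density of
$\xi_z*\xi_z$ is bounded below on any fixed bounded interval, for $z$ close to
$E$. Since the $\rho_z$ are tight,
\begin{equation}
\liminf_{z\to E}\;\langle\im g(z)\mid\text{open}\rangle>0\;.
\end{equation}
An open root has no atom at $E$, so \eqref{eq:lower} follows. If $E\notin\A$,
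the bound holds for all $z$ in the lower half-plane close to $E$. The
Stieltjes inversion formula then gives $\mathcal{D}(dx)\ge c\,dx$ near $E$.
This completes the proof of Theorem~\ref{th:dos}.

\section{Covariance matrices}

A sparse covariance matrix is a diagonal block of the square of the adjacency
matrix of a random bipartite graph. Its spectrum at $E^2$ is governed by that
of the graph at $E$. If the two classes of vertices have average degrees
$\mu_A$ and $\mu_B$, the cavity method gives \cite{Slanina}
\begin{equation}
\begin{split}
\gamma_A(\omega)&=-\sqrt{\omega}\int_0^\infty\frac{d\lambda}{\sqrt{\lambda}}\,
J_1(2\sqrt{\omega\lambda})\,e^{-i\lambda z+\mu_A\gamma_B(\lambda)}\;,\\
\gamma_B(\omega)&=-\sqrt{\omega}\int_0^\infty\frac{d\lambda}{\sqrt{\lambda}}\,
J_1(2\sqrt{\omega\lambda})\,e^{-i\lambda z+\mu_B\gamma_A(\lambda)}\;.
\end{split}
\label{eq:pair}
\end{equation}
For $\mu_A=\mu_B$ this is the doubled system mentioned in the Introduction.
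For $\im z<0$ the physical solution comes from the Poisson tree whose
generations alternate between the two types. Its adjacency operator is again
essentially self-adjoint \cite[Prop.~2.2]{Bordenave}.

\begin{theorem}
\label{th:pair}
Let $\mu_A,\mu_B>0$ and let $E$ be real and not in $\A$. At $z=E$ the system
\eqref{eq:pair} has exactly one solution with both components admissible, and
it is the limit of the physical solution as $z\to E$. In particular,
$\gamma_A=\gamma_B$ if $\mu_A=\mu_B$.
\end{theorem}

\emph{Proof.} The frozen vertices are those with finite subtrees. If
$\mu_A\mu_B\le1$, all vertices are frozen and the claim is immediate.
Otherwise the reduction of Sec.~\ref{sec:peaks} leads to the map
\[
(\xi_A,\xi_B)\mapsto(\Psi_A\xi_B,\Psi_B\xi_A)\;,
\]
where each of $\Psi_A$ and $\Psi_B$ has the form \eqref{eq:Psi}, with its own
$F$ and $\rho$. Let $p<1$ and $b$ now be the larger of the two values of
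$F'(0)$ and of $F'(1)$.

We repeat Secs.~\ref{sec:peaks}--\ref{sec:variational} for pairs of measures.
The Markov chains al\-ter\-nate between the two types, so we apply the
$\ell^2$ estimate, the path count and Li's theorem to two steps at a time.
Inequalities $q\le F(q)$ become $q_A\le F_A(q_B)$ and $q_B\le F_B(q_A)$, with
the same consequences. The quantile in \eqref{eq:quantile} is taken for the
equal mixture of the two types. In \eqref{eq:extremal} we use pairs of
holomorphic families and perturb a component on which $\ell$ does not vanish.

The only ingredient that is lost is \eqref{eq:poisson}. We replace it by the
following observation. Start from the value $0$ and repeatedly form
$J(V+\sum_ix_i)$, using values $x_i$ already obtained. Every new value is a
diagonal resolvent element of a finite tree. Since $E\notin\A$, the value
$\infty$ is never reached. Relation \eqref{eq:poisson} was used in three
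places.

The first is the end of the proof of Lemma~\ref{lem:atoms}. We had already
shown that an atomic fixed point is the smallest solution of
\eqref{eq:kappa}. By the observation, that solution has no mass at $\infty$.
So $y_0=0$ for both types, and the fixed point vanishes.

The second is the bound $q\le C'q^2$ in Lemma~\ref{lem:existence}. Let $\beta$
be the pair of laws of $g$ on the event $Y=0$. Denote its total mass by $q$
and its total mass at $\infty$ by $a_\infty$. Rules (i)--(iii) give
\[
\beta\le\mathcal{A}\beta^\circ+\beta_0+\beta_1\;.
\]
Here $\beta^\circ$ is the part on finite values, and $\mathcal{A}$ accounts
for vertices with one open child and has norm at most $p$. The measure
$\beta_0$ is concentrated at $0$ and has mass at most $b\,a_\infty$, and
$\beta_1$ has mass $O(q^2)$. Iterate this inequality. The terms that come from
$\beta_0$ never charge $\infty$, so $a_\infty=O(q^2)$. Then
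$(1-p)\,q\le b\,a_\infty+O(q^2)=O(q^2)$, as required.

The third is the bound on the essential spectral radius in
Lemma~\ref{lem:spectrum}. Modulo compact operators, $\LL$ equals the positive
operator $\mathcal{N}_R=\mathcal{A}1_I+\LL1_{I^c}$, where $I=[-R,R]$. A step
of $\mathcal{N}_R$ has weight at most $p$ when it starts in $I$, and at most
$b$ otherwise. Fix $n$ and let $R\to\infty$. A step from outside $I$ ends
arbitrarily close to $0$, apart from a weight $o(1)$ that is uniform in the
starting point. By the observation and continuity, the next $n$ steps then
stay in $I$, again apart from a weight $o(1)$. Splitting trajectories at their
first visit to $I^c$, we obtain
\[
\limsup_{R\to\infty}\|\mathcal{N}_R^n\|\le b\,p^{\,n-1}\;.
\]
Thus the essential spectral radius is at most $p$, and the rest of the proof
applies.

Finally, if $\mu_A=\mu_B$, exchanging the two components of a solution gives
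another solution. By uniqueness they are equal. $\square$

\section{Conclusions}

We have shown that the Rodgers-Bray equation determines its admissible solution
at every nonzero real energy, for every average degree. No regularization of
the energy is needed to select the physical one. In particular, the
stationarity conditions of the variational formulation in \cite{Slanina} have
no spurious admissible solutions at these energies. The solution contains both
components of the spectrum. Its mass at infinity comes from frozen vertices and
signals a delta-peak. Its absolutely continuous part, when present, comes from
open vertices and forces a positive background at the same energy, in the sense
of \eqref{eq:lower}.

The energy $E=0$ is a true exception. There the freezing rules reduce to leaf
removal, and $s>0$ exactly when $\mu>e$ \cite{KS}. In that range $V=0$, the map
$\Psi$ exchanges $\delta_0$ and $\delta_\infty$, and it fixes a mixture of the
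two. So there is a purely atomic solution, unlike in
Theorem~\ref{th:main}(b), and the doubled system has a solution with unequal
components.

The method has limitations. We proved convergence for the damped iteration
with the frozen part inserted exactly, but not for the undamped iteration or
for arbitrary initial distributions. For covariance matrices, the energies in
$\A$ remain to be treated. The constants in our estimates are not explicit.
Finally, the Rodgers-Bray equation sees only the sweep of the law of the
complex cavity field. Its uniqueness therefore holds whether the eigenvectors
are localized or extended, and it does not decide between the two.

\end{document}
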